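# Necessary and Sufficient Conditions for Approximation by Kernel Deformed Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous attention averages a data representation against a density. Moreno et al. (2021) introduced kernel deformed exponential families to make this density sparse and multimodal. They proved that the families approximate a class of continuous densities whenever the kernel is integrally strictly positive definite. We replace this sufficient condition by necessary and sufficient ones in each of their metrics, and we identify the closure of the family when the conditions fail. For a stationary kernel on the line, the earlier condition requires every frequency to lie in the spectrum. We show that all continuous compactly supported densities can be approximated uniformly exactly when the single frequency zero lies in the spectrum. We also show that sparsity strictly increases approximation power. With a band-pass kernel and a Gaussian base density, every sparse family is dense in total variation and the kernel exponential family is not. For such kernels we find the exact tail condition on the base density for both types of family.

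## 1 Introduction

A continuous attention mechanism summarizes an input by integrating a value function against a density over locations (Martins et al., 2020; 2022). The available densities determine which regions it can emphasize and which it can ignore. Moreno et al. (2021) obtain flexible densities with sparse support by applying a truncated power, indexed by $1<\alpha\le2$, to a score from a reproducing kernel Hilbert space (RKHS). Their main theorem assumes that the kernel vanishes at infinity and is integrally strictly positive definite. It concludes that every continuous density with a positive limit at infinity can be approximated in $L^r$, Hellinger distance and Tsallis Bregman divergence.

That assumption makes the RKHS uniformly dense among continuous functions vanishing at infinity, which is more than the task needs. A density cannot fall below zero, so a score that is far too low on a small set does little harm. The approximation problem is therefore one-sided, and its solution differs from that of the linear problem.

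Our results are as follows. 1) We give exact conditions for approximation in $L^r$, Hellinger distance, Bregman divergence and uniform norm, both for a single target and for all targets. The base measure is arbitrary, and for finite $r$ the target need only lie in $L^r$. 2) We make these conditions explicit for stationary kernels. They admit low-pass and high-pass kernels, which the earlier theorem excludes. 3) We show that the set of kernels with full approximation power grows strictly with $\alpha$, starting from the kernel exponential family at $\alpha=1$.

After discussing earlier work, we recall continuous attention and the theorem being improved. We then treat general kernels, stationary kernels and the role of $\alpha$, and close with limitations. All proofs are in the appendices.

## 2 Related Work

**Attention Mechanisms.** Martins et al. (2020; 2022) derive attention densities from entropy-regularized optimization. The closest work to ours is Theorem 1 of Moreno et al. (2021), recalled in Section 4. Its conference version (Moreno et al., 2022) adds an analysis of numerical integration.

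**Kernel Exponential Families.** For the families of Canu & Smola (2006), approximation theorems appear in Altun et al. (2004) and Sriperumbudur et al. (2017). Marteau-Ferey et al. (2020) treat quadratic kernel models of nonnegative functions. These results start from a linear space that is already dense.

**Universal Kernels.** Density of an RKHS in $C_0$ or $L^p$ is dual to injectivity of a kernel embedding (Steinwart & Christmann, 2008; Carmeli et al., 2010; Sriperumbudur et al., 2011). Cribeiro-Ramallo et al. (2026) study unbounded kernels. We use the same Hahn–Banach principle with cones in place of subspaces, and obtain conditions that do not require injectivity.

**Harmonic Analysis.** Several classical ideas enter the proofs. Gaining freedom by changing a function on a small set goes back to Menshov; see Kozma & Olevskii (2001). Deducing finite moments from a characteristic function by Fatou's lemma is standard (Lukacs, 1970). Logarithmic integrals govern weighted linear approximation (Koosis, 1988), and we borrow from that theory a uniqueness theorem of Beurling and a product construction of Ingham (1934).

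To our knowledge, the exact criteria for these nonlinear families, their spectral form and the strict ordering in $\alpha$ are new.

## 3 Continuous Attention Mechanisms

Let $S\subseteq\mathbb R^d$ be locally compact and let $Q$ be any Borel probability measure on $S$. Densities and $L^r$ norms refer to $Q$ unless stated otherwise. Given a value function $V$ and an attention density $p$, the context is $\mathbb E_{T\sim p}[V(T)]$.

Fix $1\le\alpha\le2$ and put $a=\alpha-1$. Regularizing by the Tsallis negative entropy $\Omega_\alpha$ turns a bounded score $f$ into the density
$$p_f=\exp_{2-\alpha}(f-A_\alpha(f)),\qquad \exp_{2-\alpha}(x)=\begin{cases}[1+ax]_+^{1/a},&\alpha>1,\\ e^x,&\alpha=1,\end{cases}$$
where the constant $A_\alpha(f)$ normalizes. We write $x_\pm=\max(\pm x,0)$, and $\mu=\mu^+-\mu^-$ for the Jordan decomposition of a signed measure. For $\alpha>1$, the Bregman divergence of $\Omega_\alpha$ is
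$$B_\alpha(p,q)=\frac1{\alpha a}\int\big(p^\alpha-q^\alpha-\alpha q^{a}(p-q)\big)\,dQ .$$

## 4 Approximation by Kernel Exponential and Deformed Exponential Families

Let $k$ be a bounded measurable kernel on $S$ with RKHS $\mathcal H$. Define
$$\mathcal P_\alpha=\{p_f:f\in\mathcal H\},\qquad \mathcal G=\mathcal H+\mathbb R .$$
Finite expansions $\sum_{i=1}^I\gamma_ik(\cdot,t_i)$ are uniformly dense in $\mathcal H$. Restricting $f$ to them changes none of the closures below.

Let $\mathcal P_c$ be the set of densities $p$ with $p-l\in C_0(S)$ for some $l>0$. Moreno et al. (2021) assume that $Q$ has a positive continuous density, that $k(t,\cdot)\in C_0(S)$, and that
$$\iint k\,d\mu\,d\mu>0\quad\text{for every finite signed measure }\mu\ne0\text{ on }S. \tag{1}$$
They conclude that $\mathcal P_\alpha$, $1<\alpha\le2$, approximates every member of $\mathcal P_c$ in $L^r$, Hellinger distance and $B_\alpha$. Boundedness of $k$ is implicit in the universality theorem that they use.

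Call a finite signed measure $\mu$ **null** if it has total mass zero and $\iint k\,d\mu\,d\mu=0$. The double integral is the squared norm of the functional $f\mapsto\int f\,d\mu$ on $\mathcal H$. Hence $\mu$ is null exactly when it annihilates $\mathcal G$. Call $w\in L^1(Q)$ null if the measure $w\,dQ$ is null.

**Example 1.** Let $k(x,y)=\sin(x-y)/(x-y)$ on $\mathbb R$, and let $Q$ have the Cauchy density $q_0$. Take a nonzero real Schwartz function $\psi$ whose Fourier transform vanishes on $[-1,1]$. Then $\psi/q_0$ is a bounded null function. So (1) fails, and $\mathcal G$ is not even dense in $L^1(Q)$. Theorems 2 and 3 will show that $\mathcal P_\alpha$ nevertheless approximates every density in $L^1$.

### 4.1 Theory for $L^r$, Hellinger and Bregman Approximation

For $\alpha>1$ and $1\le r<\infty$, let $\rho=r/a\in[1,\infty)$, with conjugate exponent $\rho'$. We begin by removing the normalizer and reducing all three metrics to $L^r$.

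**Lemma 1.** *Let $1<\alpha\le2$.*

*(a) A density $p\in L^r$ lies in the $L^r$ closure of $\mathcal P_\alpha$ if and only if $(g_n)_+\to p^a$ in $L^\rho$ for some $g_n\in\mathcal G$. For bounded $p$, the same holds with uniform convergence on both sides.*

*(b) Hellinger convergence of densities is equivalent to $L^1$ convergence. For densities in $L^\alpha$, $B_\alpha(p,p_n)\to0$ is equivalent to $p_n\to p$ in $L^\alpha$.*

*Proof.* In Appendix A.1.

This leads to a description of the closure for any kernel.

**Proposition 1.** *Let $1<\alpha\le2$ and $1\le r<\infty$. A density $p\in L^r$ lies in the $L^r$ closure of $\mathcal P_\alpha$ if and only if, for every $\epsilon>0$, there is a set $E$ with $Q(E)<\epsilon$ such that*
$$\int p^aw\,dQ\ge0\quad\text{for all null }w\in L^{\rho'}\text{ with }w\ge0\text{ a.e. on }E\cup\{p=0\}.$$

*Proof.* In Appendix A.2.

Say that $\mathcal P_\alpha$ is **$L^r$-universal** if its $L^r$ closure contains every density in $L^r$. Put
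$$Y_{\alpha,r}=L^{\rho'}(Q)\quad(\alpha>1),\qquad Y_{1,r}=L\log L=\Big\{w:\int|w|\log_+|w|\,dQ<\infty\Big\}.$$

**Theorem 1.** *Let $1\le\alpha\le2$ and $1\le r<\infty$. The following are equivalent.*

*(i) The $L^r$ closure of $\mathcal P_\alpha$ contains $\mathcal P_c$.*

*(ii) $\mathcal P_\alpha$ is $L^r$-universal.*

*(iii) For every $\epsilon>0$ there is a set $E$ with $Q(E)<\epsilon$ such that the only null $w\in Y_{\alpha,r}$ with $w\ge0$ a.e. on $E$ is $w=0$.*

*Proof.* In Appendix A.3.

By Lemma 1, the case $r=1$ is the exact condition for Hellinger approximation, and $r=\alpha>1$ is the exact condition for Bregman approximation. Under (1), condition (iii) holds with $E=\emptyset$. In general it allows many null functions, provided that they all change sign within one small set. For instance, finitely many missing directions do not matter.

**Corollary 1.** *If $Q$ has no atoms and the null functions in $Y_{\alpha,r}$ form a finite-dimensional space, then $\mathcal P_\alpha$ is $L^r$-universal.*

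*Proof.* In Appendix A.4.

This applies to $k(x,y)=\sum_{j\ge J}j^{-2}\cos(2\pi j(x-y))$ on $[0,1]$ with uniform $Q$, however large $J$ is.

### 4.2 Theory for Uniform Approximation

Now assume $k(t,\cdot)\in C_0(S)$ for all $t$. Let $\bar S$ be $S$ if $S$ is compact, and its one-point compactification otherwise. Extend $k$ by zero, so that $\mathcal G\subseteq C(\bar S)$, and define null measures on $\bar S$ as before. For sparse targets the relevant condition is:

**(C)** No nonzero null measure on $\bar S$ has its negative part supported in a compact subset of $S$.

Equivalently, a compactly supported probability measure on $S$ never has the same kernel mean embedding as another probability measure on $\bar S$.

**Theorem 2.** *Let $1<\alpha\le2$.*

*(a) A density $p\in C(\bar S)$ is a uniform limit of members of $\mathcal P_\alpha$ if and only if $\int p^a\,d\mu\ge0$ for every null $\mu$ on $\bar S$ with $\operatorname{supp}\mu^-\subseteq\{p>0\}$. The approximants can then be chosen to vanish wherever $p$ does.*

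*(b) Every member of $\mathcal P_c$ is such a limit if and only if zero is the only null measure on $\bar S$. For noncompact $S$ this is equivalent to (1).*

*(c) Every continuous compactly supported density is such a limit if and only if (C) holds. The same is then true of every density in $C_0(S)$.*

*Moreover, (C) implies $L^r$-universality for every $Q$, every $1\le\alpha\le2$ and every $1\le r<\infty$.*

*Proof.* In Appendix A.5.

Theorems 1 and 2 contain the theorem of Moreno et al. (2021). Part (b) identifies the one conclusion of that theorem for which (1) is needed: uniform approximation of targets that stay positive at infinity.

### 4.3 Stationary Kernels

Let $S=\mathbb R^d$ and $k(x,y)=\kappa(x-y)$ with $\kappa\in C_0(\mathbb R^d)$. By Bochner's theorem, $\kappa(t)=\int e^{i\xi\cdot t}d\Lambda(\xi)$ for a finite symmetric measure $\Lambda\ge0$. Its support $\Sigma$ is the **spectrum**. Since $\iint k\,d\mu\,d\mu=\int|\hat\mu|^2d\Lambda$, a measure on $\mathbb R^d$ is null exactly when $\hat\mu=0$ on $\Sigma\cup\{0\}$. Condition (1) is equivalent to $\Sigma=\mathbb R^d$ (Sriperumbudur et al., 2011).

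#### 4.3.1 Spectra Containing Zero

Let $D$ be the set of all limits of $\xi_n/|\xi_n|$, where $\xi_n\in\Sigma\setminus\{0\}$ and $\xi_n\to0$.

**Theorem 3.** *Suppose that $d=1$, or $\kappa$ is radial, or $\kappa$ is a product of univariate stationary $C_0$ kernels. Then (C) holds if and only if $0\in\Sigma$.*

*For general $\kappa$, the condition $0\in\Sigma$ is necessary for (C). It is sufficient if no nonzero homogeneous polynomial vanishes on $D$.*

*Proof.* In Appendix B.1.

Some extra hypothesis is needed when $d\ge2$. In the plane, the spectrum of $\kappa(t)=\cos(t_1)J_0(|t|)$ is the pair of circles $|\xi|^4=4\xi_1^2$, which contains zero. But $(\Delta^2+4\partial_1^2)\varphi\,dt$ is a nonzero compactly supported null measure for every nonzero $\varphi\in C_c^\infty$.

#### 4.3.2 Spectra Avoiding Zero

If $0\notin\Sigma$, some sparse targets cannot be approximated uniformly. High frequencies can still give universality in $L^r$.

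**Proposition 2.** *If $\mathbb R^d\setminus\Sigma$ is bounded, then $\mathcal P_\alpha$ is $L^r$-universal for every $Q$, every $1\le\alpha\le2$ and every $1\le r<\infty$.*

*Proof.* In Appendix B.2.

When both low and high frequencies are missing, the answer depends on the base density, and the sparse and exponential families behave differently.

**Theorem 4.** *Let $\Sigma$ be compact and of positive Lebesgue measure, with $0\notin\Sigma$. Let $Q$ have Lebesgue density $q_0(t)\propto e^{-W(|t|)}$, where $W:[0,\infty)\to[1,\infty)$ is nondecreasing and $\int q_0^\theta\,dt<\infty$ for some $\theta\in(0,1)$. Let $1\le r<\infty$.*

*(a) For $1<\alpha\le2$, the family $\mathcal P_\alpha$ is $L^r$-universal if and only if*
$$\int_1^\infty\frac{W(x)}{x^2}\,dx=\infty .$$

*(b) The kernel exponential family $\mathcal P_1$ is $L^r$-universal if and only if*
$$\int_1^\infty\frac{\log W(x)}{x^2}\,dx=\infty .$$

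*When the relevant integral converges, some member of $\mathcal P_c$ lies outside the $L^1$ closure.*

*Proof.* In Appendix B.3.

Roughly, the sparse families need exponential tails and the exponential family needs doubly exponential tails. For example, take $\kappa(t)=\cos(2t)\sin(t)/t$, whose spectrum is $\{1\le|\xi|\le3\}$, and $Q=\mathcal N(0,1)$. Every $\mathcal P_\alpha$ with $\alpha>1$ is dense in total variation among all densities, and $\mathcal P_1$ is not.

The table collects the results for $d=1$ and for radial kernels. On the line it covers every spectrum that is a finite union of intervals. The theorem of Moreno et al. (2021) applies only in the first row.

| Spectrum | Uniform, $\mathcal P_c$ | Uniform, compact support | $L^r$, $\alpha>1$ | $L^r$, $\alpha=1$ |
|---|---|---|---|---|
| $\Sigma=\mathbb R^d$ | yes | yes | every $Q$ | every $Q$ |
| $0\in\Sigma\ne\mathbb R^d$ | no | yes | every $Q$ | every $Q$ |
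| $0\notin\Sigma$, bounded complement | no | no | every $Q$ | every $Q$ |
| $\Sigma$ and $Q$ as in Theorem 4 | no | no | iff $\int_1^\infty W/x^2=\infty$ | iff $\int_1^\infty(\log W)/x^2=\infty$ |

### 4.4 Dependence on the Sparsity Parameter

The gap in Theorem 4 is the endpoint of a strict hierarchy.

**Theorem 5.** *(a) For any bounded measurable kernel and any $Q$, if $\mathcal P_\alpha$ is $L^r$-universal, then $\mathcal P_\beta$ is $L^s$-universal whenever $\alpha\le\beta\le2$ and $1\le s\le r$.*

*(b) For every $\rho_0\in[1,\infty)$ there is a $C^\infty$ kernel on $[0,1]$ such that, with uniform $Q$, the family $\mathcal P_\alpha$ is $L^r$-universal if and only if $r\le\rho_0(\alpha-1)$.*

*Proof.* In Appendix C.

Thus any $\alpha_0\in(1,2]$ can be the exact threshold for Hellinger approximation. When $\rho_0=1$, only sparsemax ($\alpha=2$) is universal in Hellinger distance, and it is not universal in Bregman divergence.

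### 4.5 Consequences for Continuous Attention

For a bounded value function, the contexts under $p$ and $p_f$ differ by at most $\sup_t\|V(t)\|\,\|p-p_f\|_1$. So condition (iii) with $r=1$ lets finitely many inducing points reproduce the contexts of any attention density to any accuracy, uniformly over value functions bounded by one. Under (C) with $\alpha>1$, a continuous compactly supported target can also be matched while giving exactly zero weight to every location that it ignores.

## 5 Discussion

We have determined when kernel deformed exponential families approximate a given density and when they approximate all densities. The answer depends on the signs of the measures that the kernel cannot detect, so the mere existence of such measures is no obstacle. The theory also separates the sparse families from kernel exponential families, which look alike under condition (1).

### 5.1 Limitations and Future Work

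The results are qualitative. They do not bound the number of inducing points or the RKHS norm, and they do not show that training finds the approximants. Theorems 1 and 2 apply to every stationary $C_0$ kernel, but we have made them explicit only for the spectra in Section 4.3. A geometric form of (C) for arbitrary spectra in dimension $d\ge2$ remains open. For $\alpha=1$ we do not treat Kullback–Leibler divergence.

## References

Y. Altun, A. Smola and T. Hofmann. Exponential families for conditional random fields. *UAI*, 2004.

S. Canu and A. Smola. Kernel methods and the exponential family. *Neurocomputing*, 2006.

C. Carmeli, E. De Vito, A. Toigo and V. Umanità. Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications*, 2010.

J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó. Unbounded characteristic and universal kernels. arXiv:2610.09731, 2026.

G. Edgar and L. Sucheston. *Stopping Times and Directed Processes*. Cambridge University Press, 1992.

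A. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 1934.

P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

G. Kozma and A. Olevskii. Menshov representation spectra. *Journal d'Analyse Mathématique*, 2001.

E. Lukacs. *Characteristic Functions*. Griffin, 1970.

U. Marteau-Ferey, F. Bach and A. Rudi. Non-parametric models for non-negative functions. *NeurIPS*, 2020.

A. Martins, A. Farinhas, M. Treviso, V. Niculae, P. Aguiar and M. Figueiredo. Sparse and continuous attention mechanisms. *NeurIPS*, 2020.

A. Martins, M. Treviso, A. Farinhas, P. Aguiar, M. Figueiredo, M. Blondel and V. Niculae. Sparse continuous distributions and Fenchel–Young losses. *JMLR*, 2022.

A. Moreno, S. Nagesh, Z. Wu, W. Dempsey and J. Rehg. Kernel deformed exponential families for sparse continuous attention. arXiv:2111.01222, 2021.

A. Moreno, Z. Wu, S. Nagesh, W. Dempsey and J. Rehg. Kernel multimodal continuous attention. *NeurIPS*, 2022.

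B. Sriperumbudur, K. Fukumizu and G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. *JMLR*, 2011.

B. Sriperumbudur, K. Fukumizu, A. Gretton, A. Hyvärinen and R. Kumar. Density estimation in infinite dimensional exponential families. *JMLR*, 2017.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

## Appendix A: Proofs for General Kernels

We use the following form of the Hahn–Banach theorem. A point $u$ of a real Banach space lies in the closure of a convex cone if every continuous linear functional that is nonnegative on the cone is nonnegative at $u$. We also use Young's inequality
$$xy\le e^x+y\log_+y\qquad(x\in\mathbb R,\ y\ge0). \tag{2}$$

### A.1 Proof of Lemma 1

Let $p_n,p\ge0$ belong to $L^r$ and let $0<\beta\le r$. Then
$$p_n\to p\text{ in }L^r\iff p_n^\beta\to p^\beta\text{ in }L^{r/\beta}. \tag{3}$$
Indeed, by Vitali's theorem each side says that $p_n\to p$ in measure and that $(p_n^r)$ is uniformly integrable.

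(a) The substitution $g=1+a(f-A_\alpha(f))$ shows that
$$\mathcal P_\alpha=\Big\{g_+^{1/a}:g\in\mathcal G,\ \int g_+^{1/a}dQ=1\Big\}.$$
Necessity follows from (3) with $\beta=a$. Conversely, suppose $(g_n)_+\to p^a$ in $L^\rho$. Then $(g_n)_+^{1/a}\to p$ in $L^r$, so $Z_n=\int(g_n)_+^{1/a}dQ\to1$. The densities $(Z_n^{-a}g_n)_+^{1/a}$ lie in $\mathcal P_\alpha$ and converge to $p$. The uniform case is the same, because positive powers are uniformly continuous on bounded intervals.

(b) For Hellinger distance, use (3) with $r=1$ and $\beta=1/2$. For $B_\alpha$, consider the ratio
$$\frac{x^\alpha-y^\alpha-\alpha y^{a}(x-y)}{(x^{\alpha/2}-y^{\alpha/2})^2},\qquad x,y\ge0,\ x\ne y.$$
It is homogeneous of degree zero, positive and continuous. On the segment $x+y=1$ it tends to $2a/\alpha$ at $x=y$. It is therefore bounded above and below by positive constants, and $B_\alpha(p,q)$ is comparable to $\|p^{\alpha/2}-q^{\alpha/2}\|_2^2$. Now use (3) with $r=\alpha$ and $\beta=\alpha/2$. ∎

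### A.2 Proof of Proposition 1

The set $E$ collects the places where the scores are allowed to be too low. Write $u=p^a\in L^\rho$.

**Necessity.** Let $g_n\in\mathcal G$ satisfy $(g_n)_+\to u$ in $L^\rho$, and put $E_n=\{g_n<0<u\}$. For each $\delta>0$,
$$Q(E_n)\le Q(0<u<\delta)+Q\big(|(g_n)_+-u|\ge\delta\big),$$
so $Q(E_n)\to0$. Pass to a subsequence with $\sum_nQ(E_n)<\epsilon$ and let $E=\bigcup_nE_n$. Each $(g_n)_-$ vanishes outside $E\cup\{p=0\}$. If $w\in L^{\rho'}$ is null and nonnegative on that set, then
$$\int(g_n)_+w\,dQ=\int(g_n)_-w\,dQ\ge0.$$
Letting $n\to\infty$ gives $\int uw\,dQ\ge0$.

**Sufficiency.** Given $\epsilon$ and the corresponding $E$, consider the cone
$$\mathcal G+\{v\in L^\rho:v\ge0,\ v=0\text{ outside }E\cup\{p=0\}\}.$$
A functional $w\in L^{\rho'}$ that is nonnegative on this cone is null, and is nonnegative a.e. on $E\cup\{p=0\}$. By hypothesis $\int uw\,dQ\ge0$. Thus $u$ is in the closure of the cone, and we can choose an element with $\|g+v-u\|_\rho<\epsilon$.

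We claim that pointwise
$$|g_+-u|\le|g+v-u|+u1_E.$$
This is clear where $v=0$. Where $g_+>u$, we have $g_+-u=g-u\le g+v-u$. At the remaining points the left side is at most $u$, and either $u=0$ or the point lies in $E$.

Hence $\|g_+-u\|_\rho\le\epsilon+\|u1_E\|_\rho$, which tends to zero with $\epsilon$. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 1

Members of $\mathcal P_c$ are bounded, so (ii) implies (i). We prove the other two implications first for $\alpha>1$ and then for $\alpha=1$. Fix a uniformly dense sequence $(\varphi_j)_{j\ge1}$ in $C_0(S)$. Each $e^{\varphi_j}$ is a positive multiple of a member of $\mathcal P_c$.

**(iii) implies (ii), $\alpha>1$.** Under (iii), the condition of Proposition 1 holds for every $p$.

**(i) implies (iii), $\alpha>1$.** Apply Proposition 1 to the density proportional to $e^{\varphi_j}$ to obtain a set $E_j$ with $Q(E_j)<2^{-j}\epsilon$. Let $E=\bigcup_jE_j$, and let $w\in L^{\rho'}$ be null and nonnegative on $E$. Then $\int e^{a\varphi}w\,dQ\ge0$ for every $\varphi=\varphi_j$, and hence for every $\varphi\in C_0(S)$.

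Take $\varphi=a^{-1}\log(1+v)$ with $0\le v\in C_0(S)$. Since $\int w\,dQ=0$, we get $\int vw\,dQ\ge0$. So $w\ge0$ a.e., and its zero integral forces $w=0$.

**(iii) implies (ii), $\alpha=1$.** By truncation it suffices to approximate a density $p$ for which $u=\log p$ is bounded. Let $X$ be the closure of $L^\infty(Q)$ in the Orlicz norm
$$\|v\|_X=\inf\Big\{\lambda>0:\int(e^{|v|/\lambda}-1)\,dQ\le1\Big\}.$$
The dual of $X$ is $L\log L$ under the integral pairing (Edgar & Sucheston, 1992, Chapter 2).

Take $E$ from (iii). No nonzero functional is nonnegative on the cone $\mathcal G+\{v\in L^\infty:v\ge0,\ v=0\text{ outside }E\}$, so this cone is dense in $X$. Given $0<\lambda<1/r$, choose an element such that $\eta=g+v-u$ has $\|\eta\|_X<\lambda$. By convexity,
$$|e^\eta-1|^r\le e^{r|\eta|}-1\le r\lambda\,(e^{|\eta|/\lambda}-1).$$
Outside $E$ we have $e^g=pe^\eta$, and on $E$ we have $0\le e^g\le pe^\eta$. Thus $|e^g-p|\le p|e^\eta-1|+p1_E$, and
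$$\|e^g-p\|_r\le\|p\|_\infty\big((r\lambda)^{1/r}+\epsilon^{1/r}\big).$$
Let $\lambda,\epsilon\to0$ and normalize $e^g$.

**(i) implies (iii), $\alpha=1$.** For each $j$, choose $g_{j,n}\in\mathcal G$ with $e^{g_{j,n}}\to e^{\varphi_j}$ in $L^1$, and put $b_j=\inf\varphi_j-1$. Then $g_{j,n}\to\varphi_j$ in measure. After passing to subsequences, the set $E=\bigcup_{j,n}\{g_{j,n}<b_j\}$ has $Q(E)<\epsilon$.

Let $w\in L\log L$ be null and nonnegative on $E$. Then
$$\int\max(g_{j,n},b_j)\,w\,dQ=\int(b_j-g_{j,n})_+\,w\,dQ\ge0.$$
By (2), the integrand on the left is bounded in absolute value by $|b_j||w|+e^{g_{j,n}}+|w|\log_+|w|$, which is uniformly integrable in $n$. Vitali's theorem gives $\int\varphi_jw\,dQ\ge0$. This extends to all $\varphi\in C_0(S)$, and applying it to $\pm\varphi$ gives $w=0$. ∎

### A.4 Proof of Corollary 1

If zero is the only null function, take $E=\emptyset$. Otherwise let $\mathbf w=(w_1,\dots,w_m)$ list a basis of the null functions, and enumerate the rational open balls $B_j\subset\mathbb R^m$. Whenever $Q(\mathbf w\in B_j)>0$, use the absence of atoms to choose $E_j\subseteq\{\mathbf w\in B_j\}$ with $0<Q(E_j)<2^{-j}\epsilon$. Let $E$ be the union of these sets.

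A nonzero null function $w=b\cdot\mathbf w$ has mean zero, so $Q(w<0)>0$. The half-space $\{y:b\cdot y<0\}$ is a countable union of rational balls, and one of them has $Q(\mathbf w\in B_j)>0$. Then $w<0$ on $E_j$. This verifies (iii). ∎

### A.5 Proof of Theorem 2

(a) Put $u=p^a$. Suppose $(g_n)_+\to u$ uniformly, and let $\mu$ be null with $\operatorname{supp}\mu^-\subseteq\{u>0\}$. This support is compact, so $g_n>0$ on it for large $n$. Therefore
$$\int(g_n)_+\,d\mu=\int(g_n)_-\,d\mu=\int(g_n)_-\,d\mu^+\ge0,$$
and $\int u\,d\mu\ge0$ follows.

Conversely, fix $\delta>0$, put $K=\{u\ge\delta\}\subseteq\bar S$, and consider the cone
$$\mathcal G+\{v\in C(\bar S):v\ge0,\ v=0\text{ on }K\}.$$
A measure that is nonnegative on this cone is null and is nonnegative on the open set $\bar S\setminus K$. Its negative part is thus supported in $K$, so $\int u\,d\mu\ge0$ by hypothesis. Hence some element of the cone satisfies $\sup|g+v-u|<\delta$.

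The function $\tilde g=g-2\delta$ satisfies $\tilde g\le u-\delta$ everywhere and $\tilde g\ge u-3\delta$ on $K$. So $\tilde g_+$ vanishes outside $K$, and $\sup|\tilde g_+-u|\le3\delta$. Let $\delta\to0$ and normalize as in Lemma 1, which preserves zero sets.

(b) If zero is the only null measure, (a) applies to every target. Conversely, each strictly positive $u\in C(\bar S)$ is proportional to $p^a$ for some $p\in\mathcal P_c$. Applying (a) to $\pm\mu$ gives $\int u\,d\mu=0$ for every null $\mu$. Such functions $u$ span $C(\bar S)$, so $\mu=0$.

For noncompact $S$, the null measures on $\bar S$ are exactly the measures $\nu-\nu(S)\delta_\infty$ with $\nu$ on $S$ and $\iint k\,d\nu\,d\nu=0$. This gives the equivalence with (1).

(c) If $p\in C_0(S)$, then $\{p>0\}\subseteq S$. Under (C), the only measure to be tested in (a) is zero.

Conversely, suppose every continuous compactly supported density is a uniform limit. Let $\mu$ be null, with $\mu^-$ compactly supported in $S$. Choose $0\le u_0\in C_c(S)$ that is positive on $\operatorname{supp}\mu^-$ and on a set of positive $Q$ measure. For $0\le v\in C_c(S)$ and $\delta>0$, apply (a) to the density proportional to $(v+\delta u_0)^{1/a}$. Letting $\delta\to0$ gives $\int v\,d\mu\ge0$. Hence $\mu^-=0$, and $\mu=0$ because its total mass is zero.

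Finally, assume (C) and choose a compact $K\subseteq S$ with $Q(S\setminus K)<\epsilon$. If a null function $w$ is nonnegative on $E=S\setminus K$, then $w\,dQ$ has negative part supported in $K$, so $w=0$. Theorem 1 gives universality. ∎

## Appendix B: Proofs for Stationary Kernels

### B.1 Proof of Theorem 3

A spectral gap at zero produces a null measure with positive tails. In the other direction, frequencies near zero force all moments of such a measure to vanish.

**Necessity.** Suppose $0\notin\Sigma$. Take a nonzero Schwartz function $\phi\ge0$ whose Fourier transform is supported in a ball around zero that misses $\Sigma$. The square of a real Schwartz function with sufficiently small spectrum will do. Put
$$\psi(t)=(|t|^2-c)\,\phi(t),\qquad c=\frac{\int|t|^2\phi\,dt}{\int\phi\,dt}. \tag{4}$$
Then $\int\psi\,dt=0$, and $\hat\psi=(-\Delta-c)\hat\phi$ vanishes on $\Sigma$. So $\psi\,dt$ is a nonzero null measure whose negative part is supported in $\{|t|^2\le c\}$, and (C) fails.

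**Sufficiency under the condition on $D$.** Let $0\in\Sigma$, and let $\mu$ be null on $\bar S$ with $\mu^-$ compactly supported in $\mathbb R^d$. The Fourier transform of its restriction to $\mathbb R^d$ vanishes on $\Sigma$, and in particular at zero. So $\mu$ has no mass at infinity.

We show by induction on $j$ that $\int|t|^{2j}d|\mu|<\infty$ and that all moments of $\mu$ of order at most $2j$ vanish. This holds for $j=0$. Assume it for $j$, and let
$$R_j(x)=(-1)^{j+1}\Big(\cos x-\sum_{i=0}^j\frac{(-1)^ix^{2i}}{(2i)!}\Big).$$
We have $R_0=1-\cos x$, and $R_j''=R_{j-1}$ with $R_j(0)=R_j'(0)=0$. Hence $0\le R_j(x)\le x^{2j+2}/(2j+2)!$, and the upper bound is asymptotically exact as $x\to0$. For $\xi\in\Sigma$, the induction hypothesis and $\hat\mu(\xi)=0$ give
$$\int R_j(\xi\cdot t)\,d\mu^+=\int R_j(\xi\cdot t)\,d\mu^-.$$
Take $\xi_n\to0$ in $\Sigma$ with $\xi_n/|\xi_n|\to z\in D$. Dividing by $|\xi_n|^{2j+2}$ and applying Fatou's lemma yields
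$$\int(z\cdot t)^{2j+2}d\mu^+\le\int|t|^{2j+2}d\mu^-<\infty.$$
No nonzero linear form vanishes on $D$, so $D$ spans $\mathbb R^d$. Hence $\int|t|^{2j+2}d|\mu|<\infty$ and $\hat\mu\in C^{2j+2}$.

Suppose the Taylor polynomial of $\hat\mu$ of order $2j+2$ at zero is nonzero. Let $\pi$ be its lowest nonzero homogeneous term, of degree $m$. For every $z\in D$,
$$\pi(z)=\lim_n\hat\mu(\xi_n)/|\xi_n|^m=0,$$
which contradicts the hypothesis on $D$. This completes the induction.

Thus $\mu^+$ and $\mu^-$ have the same moments. If $\mu^-$ is supported in $\{|t|\le R\}$, then $\int|t|^{2j}d\mu^+\le CR^{2j}$ for all $j$, so $\mu^+$ is supported there too. The Weierstrass theorem gives $\mu=0$.

**The three special cases.** The mass $\Lambda(\{0\})$ is the limit of the averages of $\kappa$ over large cubes, which is zero. So if $0\in\Sigma$, it is a limit point of $\Sigma$. When $d=1$ or $\kappa$ is radial, symmetry then makes $D$ the whole unit sphere, and the preceding argument applies.

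For a product kernel, $\Sigma=\Sigma_1\times\dots\times\Sigma_d$, and zero is a limit point of each $\Sigma_i$. Let $\mu$ be as above. Its $i$th marginal has compactly supported negative part and a Fourier transform vanishing on $\Sigma_i$. By the case $d=1$, this marginal is zero. So $\mu^+$ and $\mu^-$ have the same marginals, and $\mu$ has compact support. The entire function $\hat\mu$ vanishes on $\prod_i\Sigma_i$. The identity theorem, applied one variable at a time, gives $\mu=0$. ∎

### B.2 Proof of Proposition 2

Choose a dense sequence of points that are not atoms of $Q$. A union of sufficiently small balls around them is an open dense set $E$ with $Q(E)<\epsilon$.

If $w$ is null, the Fourier transform of $w\,dQ$ has compact support. Hence $w\,dQ=\psi\,dt$ with $\psi$ continuous. If $w\ge0$ a.e. on $E$, then $\psi\ge0$ on $E$, and therefore everywhere. Since $\int\psi\,dt=0$, we get $w=0$. Apply Theorem 1. ∎

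### B.3 Proof of Theorem 4

When the integral diverges we show that there are no nonzero null functions. When it converges we use (4) to turn an upper bound on the scores into compactness, which forces their limits to be analytic.

**Divergent integral.** We use the following theorem of Beurling (Koosis, 1988, Chapter VII.B). *Let $\nu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty x^{-2}\log|\nu|([x,\infty))\,dx=-\infty$. If $\hat\nu$ vanishes on a set of positive Lebesgue measure, then $\nu=0$.*

Let $w\in Y_{\alpha,r}$ be null, and write $d\mu=w\,dQ$ and $T_x=\{|t|\ge x\}$. Since $W$ is nondecreasing and $q_0^\theta$ is integrable,
$$Q(T_x)\le Ce^{-(1-\theta)W(x)}.$$
For $\alpha>1$, Hölder's inequality gives $|\mu|(T_x)\le Ce^{-(1-\theta)W(x)/\rho}$. For $\alpha=1$, apply (2) to $\log(1/Q(T_x))$ and $|w|$, and integrate over $T_x$:
$$|\mu|(T_x)\,\log\frac1{Q(T_x)}\le1+\int|w|\log_+|w|\,dQ.$$
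As $W(x)\to\infty$, this gives $|\mu|(T_x)\le C/W(x)$ for large $x$. In both cases the assumed divergence implies
$$\int_1^\infty x^{-2}\log|\mu|(T_x)\,dx=-\infty.$$

The restriction of $\hat\mu$ to any line parallel to a coordinate axis is the Fourier transform of a complex measure $\nu$ on $\mathbb R$ with $|\nu|([x,\infty))\le|\mu|(T_x)$. By Beurling's theorem, this restriction is zero as soon as it vanishes on a set of positive length.

Now $\hat\mu=0$ on $\Sigma$, which has positive measure. Fubini's theorem then shows that $\hat\mu=0$ on $\mathbb R\times Z$ for some $Z\subseteq\mathbb R^{d-1}$ of positive measure. Repeating this in the remaining coordinates gives $\hat\mu=0$ everywhere. Thus $w=0$, and Theorem 1 applies with $E=\emptyset$.

**Convergent integral.** Let $p\propto1+e^{-|t|}$, a member of $\mathcal P_c$, and suppose it lies in the $L^1$ closure of $\mathcal P_\alpha$. Write the approximating densities as $(g_n)_+^{1/a}$ if $\alpha>1$ and as $e^{g_n}$ if $\alpha=1$, with $g_n\in\mathcal G$. Put $u=p^a$ or $u=\log p$ respectively. Since $p$ and $q_0$ are positive, we may assume $g_n\to u$ Lebesgue a.e. Constants below do not depend on $n$.

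*Step 1: an upper bound on the scores.* Define the Lebesgue integrable weight
$$\omega(t)=\begin{cases}e^{-W(|t|)},&\alpha>1,\\ W(|t|)^{-1}(1+|t|)^{-d-1},&\alpha=1.\end{cases}$$
Then
$$\int(g_n)_+\,\omega\,dt\le C. \tag{5}$$
For $\alpha>1$ this follows from $\int(g_n)_+dQ\le\big(\int(g_n)_+^{1/a}dQ\big)^a=1$. For $\alpha=1$ it follows from $(g_n)_+\le W+e^{g_n-W}$, $\omega\le1$ and $\int e^{g_n}dQ=1$.

*Step 2: a multiplier with small spectrum.* Define $U$ by $e^{-U(|t|)}=(1+|t|)^{-2}\omega(t)$. It is nonnegative, nondecreasing and unbounded, and $\int_1^\infty U(x)x^{-2}dx<\infty$ by hypothesis. For $j\ge1$ let $x_j=\inf\{x\ge1:U(x)\ge j\}$. Then
$$\sum_j\frac1{x_j}=\int_1^\infty\frac{\#\{j:x_j<x\}}{x^2}\,dx\le\int_1^\infty\frac{U(x)}{x^2}\,dx<\infty.$$
Following Ingham, put
$$\Phi(x)=\prod_{j\ge J}\frac{\sin(3x/x_j)}{3x/x_j},\qquad\phi(t)=\prod_{i=1}^d\Phi(\sqrt d\,t_i)^2.$$
The function $\Phi$ is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $3\sum_{j\ge J}1/x_j$. So $\phi$ is nonnegative and real analytic, with $\phi(0)=1$. For large $J$, the support of $\hat\phi$ lies in a ball around zero that misses $\Sigma$.

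Every factor of $\Phi$ has modulus at most one. For $|x|\ge1$, those with $j\le U(|x|)$ have modulus at most $1/3$. Hence $|\Phi(x)|\le Ce^{-U(|x|)}$. Since $\sqrt d\max_i|t_i|\ge|t|$, we obtain
$$(1+|t|^2)\,\phi(t)\le C\omega(t). \tag{6}$$

*Step 3: a two-sided bound.* Define $\psi$ and $c$ from this $\phi$ by (4). As before, $\psi\,dt$ is null, so $\int g_n\psi\,dt=0$. Using $|g_n|=2(g_n)_+-g_n$ together with (5) and (6),
$$\int|g_n|\psi\,dt=2\int(g_n)_+\psi\,dt\le C.$$
In other words, $\int|t|^2|g_n|\phi\,dt\le C+c\int|g_n|\phi\,dt$. Set $m_n=\max\big(1,\int|g_n|\phi\,dt\big)$ and $F_n=g_n\phi/m_n$. Then
$$\int(1+|t|^2)\,|F_n|\,dt\le C. \tag{7}$$

*Step 4: compactness.* Every $\hat F_n$ is supported in the fixed compact set $(\Sigma\cup\{0\})+\operatorname{supp}\hat\phi$. This is immediate when $g_n$ is a constant plus a finite kernel expansion, and it passes to uniform limits because $\phi$ is integrable.

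By (7), the $\hat F_n$ are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges uniformly. By Fourier inversion, the corresponding $F_n$ converge uniformly to a real analytic function $F$. Passing to a further subsequence, let $m_n\to m\in[1,\infty]$.

If $m=\infty$, then $F_n\to0$ a.e., so $F=0$. Uniform convergence and (7) give $\int|F_n|\,dt\to0$. But $\int|F_n|\,dt=1$ whenever $m_n>1$, a contradiction.

If $m<\infty$, then $u\phi=mF$ a.e., and so everywhere by continuity. Since $\phi(0)=1$, the function $u$ is analytic near zero. But $p$ is positive and not differentiable at zero, so $u$ is not differentiable there, again a contradiction.

Thus $p$ lies outside the $L^1$ closure, and hence outside every $L^r$ closure. ∎

## Appendix C: Proof of Theorem 5

(a) For $\alpha>1$ we have $1/\rho'=1-(\alpha-1)/r$. Also $L^q\subseteq L\log L$ for every $q>1$. Hence $Y_{\beta,s}\subseteq Y_{\alpha,r}$, and condition (iii) of Theorem 1 passes from the larger space to the smaller.

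(b) We build a kernel whose scores on $(1/2,1)$ are averages of their values near zero. For $j\ge0$ let $I_j=(2^{-j-1},2^{-j})$. For $j\ge1$ let $c_j=c_*\,j\,2^{-j/\rho_0}$, with $c_*$ chosen so that $\sum_jc_j=1$.

Take a countable set $\mathcal D\subset C_c^\infty(I_0)$ that is uniformly dense in $C_0(I_0)$, and extend its members by zero. Enumerate as $(h_n)_{n\ge1}$ the functions
$$t\mapsto c_j\varphi(t)+\varphi(2^jt),\qquad\varphi\in\mathcal D,\ j\ge1.$$
Define
$$k(x,y)=\sum_n\lambda_n^2h_n(x)h_n(y),\qquad\lambda_n=\frac{2^{-n}}{1+\|h_n\|_{C^n}}.$$
This kernel is $C^\infty$. Its RKHS consists of the uniformly convergent sums $\sum_n\gamma_n\lambda_nh_n$ with $\gamma\in\ell^2$. Constants and all the $h_n$ satisfy
$$g(x)=\sum_{j\ge1}c_j\,g(2^{-j}x),\qquad x\in I_0, \tag{8}$$
so every $g\in\mathcal G$ does too. Let $\alpha>1$ and put
$$b_j=2^{j/\rho}c_j=c_*\,j\,2^{j(1/\rho-1/\rho_0)}.$$

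Suppose $\rho\le\rho_0$, so that $b_j\to\infty$. A null $w\in L^{\rho'}$ annihilates every $h_n$, which gives $w(2^{-j}x)=-2^jc_jw(x)$ for a.e. $x\in I_0$. Hence
$$\|w\|_{L^{\rho'}(I_j)}=b_j\|w\|_{L^{\rho'}(I_0)}.$$
The left side is bounded in $j$. So $w=0$ on $I_0$, and then on every $I_j$. Theorem 1 gives $L^r$-universality.

Suppose $\rho>\rho_0$, so that $\sum_jb_j<\infty$. Taking positive parts in (8) and applying Minkowski's inequality gives
$$\|g_+\|_{L^\rho(I_0)}\le\sum_{j\ge1}b_j\|g_+\|_{L^\rho(I_j)}\le\Big(\sum_{j\ge1}b_j\Big)\|g_+\|_{L^\rho(0,1/2)}.$$
By Lemma 1, no density supported in $I_0$ lies in the $L^r$ closure of $\mathcal P_\alpha$.

Finally, if $\mathcal P_1$ were $L^r$-universal, part (a) would make $\mathcal P_\alpha$ $L^r$-universal for $\alpha$ arbitrarily close to one. The preceding paragraph rules this out. ∎
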